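# Under-Augmented Neural ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that one more augmented dimension can lower the cost of a Neural ODE by more than any computable function, even when the model is already augmented by almost half of its input dimension. We consider uniform approximation of piecewise linear maps from a $d$-dimensional cube to $\mathbb R^{d+p}$ by models with $p$ augmented dimensions, and measure cost by the time integral of the Lipschitz constant of the vector field. For $d\ge 8$ and $p\le d/2-1$, every Diophantine equation with a parameter $n$ yields targets whose cost, at a fixed small error, is of the order of the number of digits in the smallest solution $(n,x)$. With $p+1$ dimensions the same targets cost $O(\log n)$. Approximability is therefore undecidable in this range. For $p\ge(d+3)/2$ it is decidable and the cost has a computable bound.

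## 1 Introduction

Neural ODEs (Chen et al., 2018) transform their input by the flow of a learned vector field. Dupont, Doucet and Teh (2019) observed that such flows preserve topology, and proposed Augmented Neural ODEs (ANODEs), which append $p$ zeros to the input before solving the ODE. Besides removing topological obstructions, this roughly halved the number of function evaluations in their image experiments. They conjectured that extra dimensions allow simpler flows, treated $p$ as a hyperparameter, and asked for a theoretical account of the effect.

Here we ask how large the saving from one further dimension can be when the model can already approximate its target. We study targets whose output dimension equals the state dimension $d+p$. This is the situation of a zero-padded flow that maps latent variables into a larger data space (Brehmer and Cranmer, 2020).

The answer changes when $p$ reaches about $d/2$. Below this point we construct targets that an ANODE approximates to any accuracy, but only at a cost with no computable bound. One more dimension makes the cost logarithmic. Above this point no such targets exist. For each $d\ge8$, the two results cover all but at most two values of $p$.

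## 2 Augmented Neural ODEs and their cost

Write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Lipschitz constants refer to the latter. Inputs lie in $Q=[-9,9]^d$, where the side length is chosen only for convenience. Put $D=d+p$. An ANODE solves
$$\frac{dh}{dt}=f(h,t),\qquad h(0)=(x,0)\in\mathbb R^d\times\mathbb R^p,$$
where $f$ is piecewise continuous in $t\in[0,T]$ and uniformly Lipschitz in $h$. Its output is $L(\phi(x,0))$, where $\phi:\mathbb R^D\to\mathbb R^D$ is the flow at time $T$ and $L$ is any affine map.

**Cost.** The cost of the flow is
$$\Lambda=\int_0^T\operatorname{Lip}f(\cdot,t)\,dt.$$
Up to absolute constants, the least cost of a flow is the least number of invertible residual steps $\mathrm{id}+u$, with $\operatorname{Lip}u\le\frac12$, into which it can be divided (Lemma 1). It therefore counts the steps of any solver that proceeds by such blocks (Behrmann et al., 2019). We do not restrict the network computing $f$ or the norm of $L$.

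**Targets.** A *target* is a continuous map $G$ on $Q$ that is affine on each simplex of a finite triangulation, with rational vertices and rational values at them. Its *size* is the number of bits in this description. We abbreviate piecewise linear to PL.

Let $\operatorname{cost}_p(G,\varepsilon)$ be the infimum of $\Lambda$ over ANODEs with $p$ augmented dimensions such that
$$|L(\phi(x,0))-G(x)|\le\varepsilon\quad\text{for all }x\in Q.$$
It is infinite if there is no such model. We call $G$ *$p$-approximable* if it is finite for every $\varepsilon>0$.

## 3 A simple example

The following informal picture motivates the construction. Take $d=1$ and $p=2$, so that the input is a thread in space. Suppose the target lays one part of the thread along an axis and sends a second part to a single point of that axis. A flow must keep the two parts disjoint, but it may coil the second around the first any number of times. If the coil is small, the error does not detect the number of turns. The approximation thus contains an integer that the target does not specify.

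In higher dimensions the axis becomes a sheet of codimension $k+1$, and the coil becomes a $k$-sphere wound around it. The hidden integers can now constrain each other. If $k$ is even and a copy of $S^k\times S^k$ avoids the sheet, the winding numbers $\xi,\xi'$ of its two factors satisfy $\xi\xi'=0$. A connected sum of such products imposes an equation $\sum\pm\xi\xi'=0$. Systems of these equations can express any Diophantine equation.

These connected sums fit into the input space when $d\ge2k+1$. Since a $d$-dimensional sheet has $k=p-1$, this suggests a change of behavior near $p=d/2$.

## 4 Functions ANODEs cannot approximate cheaply

Call $(d,p)$ *under-augmented* if there is an odd integer $q\ge\max(p,3)$ with $d+p\ge3q-1$. This holds in each of the following cases:

- $d\ge8$ and $0\le p\le d/2-1$;
- $p$ is odd and $3\le p\le(d+1)/2$.

For an integer polynomial $P(n,x_1,\dots,x_r)$ and an integer $n\ge2$, let
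$$H(n)=\min\{\max(n,|x|):x\in\mathbb Z^r,\ P(n,x)=0\},$$
with $H(n)=\infty$ if there is no solution.

**Proposition 1.** *Let $(d,p)$ be under-augmented and let $P$ be an integer polynomial. There are a constant $C$ and a computable sequence of $Cn$-Lipschitz targets $G_n:Q\to[-9,9]^{d+p}$ such that, for all $n\ge2$ and $0<\varepsilon\le\frac1{10}$,*
$$\frac{\log H(n)}{2(d+p-1)}-C\ \le\ \operatorname{cost}_p(G_n,\varepsilon)\ \le\ C\log\frac{H(n)}{\varepsilon},\tag{1}$$
$$\operatorname{cost}_{p+1}(G_n,\varepsilon)\ \le\ C\log\frac n\varepsilon.\tag{2}$$

The proof occupies Appendices B to D. The target holds a sheet in place and presses a polyhedron $X$, which encodes $P$, against it. In any approximation the winding numbers of $X$ solve the equation, and a flow of cost $\Lambda$ can only produce winding numbers of size $e^{O(\Lambda)}$. With one more dimension, $X$ can be lifted clear of the sheet and no equation has to be solved.

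For instance, with $P=x_1^3+x_2^3+x_3^3-n$, the target $G_n$ is $p$-approximable exactly when $n$ is a sum of three integer cubes. A universal equation gives the speed-up announced above.

**Corollary.** *Let $(d,p)$ be under-augmented. For a suitable $P$:*

*(a) No algorithm decides whether $G_n$ is $p$-approximable.*

*(b) For every computable $F:\mathbb N\to\mathbb N$ there are infinitely many $n$ such that $G_n$ is $p$-approximable and*
$$\operatorname{cost}_p(G_n,\tfrac1{10})>F(n),\qquad \operatorname{cost}_{p+1}(G_n,\tfrac1{10})\le C\log(10n).$$

*Proof.* By Matiyasevich (1970), we can choose $P$ so that $\{n:H(n)<\infty\}$ is undecidable. Then (1) gives (a). If (b) failed, (1) would give a computable bound on every finite $H(n)$, and exhaustive search would decide this set. ∎

In particular, the least augmentation that a given target needs cannot be computed.

## 5 Augmenting by half the input dimension

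The range of $p$ in the Corollary is essentially the largest possible.

**Proposition 2.** *Let $2p\ge d+3$. There is an algorithm that decides whether a target $G:Q\to\mathbb R^{d+p}$ is $p$-approximable. There is also a computable function $F$ such that every $p$-approximable target of this kind, of size at most $s$, satisfies $\operatorname{cost}_p(G,1/N)\le F(s,N)$ for all integers $N\ge1$.*

We deduce this in Appendix E from published theorems of embedding theory. In this range all obstructions can be read from pairs of inputs, and the resulting homotopy problem is solvable by an algorithm.

### 5.1 Relation to other work

**Expressivity of flows.** Zhang et al. (2020) showed that one augmented dimension per output suffices for universal approximation with a linear readout. Hwang (2023) related the minimal width of deep networks to approximation by projected embeddings. Kuehn and Kuntz (2023) and Ren and Lim (2026) gave topological obstructions for restricted architectures. Cheng et al. (2026) described the time a flow needs as a geodesic distance. To our knowledge, no earlier work gives a non-computable gap between consecutive augmentation sizes, or locates the augmentation at which such gaps stop.

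**Non-computable costs in topology.** Nabutovsky (1995) proved non-computable lower bounds for deforming hyperspheres. Freedman and Krushkal (2014) proved such bounds for embeddings in codimension at most two. These arguments rest on fundamental groups, which gives no handle on the complement of a sheet of codimension three or more. Our codimension grows linearly with $d$. We borrow from Freedman and Krushkal the idea of bounding a linking number by counting pairs of simplices.

**Diophantine equations in topology.** The encoding of quadratic equations by Whitehead products is due to Čadek et al. (2014). Franek and Krčál (2015) applied it to the robustness of zeros of PL maps. Manin and Weinberger (2018) used Hilbert's tenth problem for smooth immersions and embeddings. Filakovský, Wagner and Zhechev (2020) proposed using the complement of an embedded sphere as the target of such an encoding. Skopenkov (2023) reported a gap in their reduction, and we do not use their theorem.

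What we add is a realization of the encoding by a map of a whole cube, within the dimension budget $d\approx2p$, that does not depend on the unknown solution. We also prove matching bounds on the cost of approximating it.

## 6 Scope and Future Work

The lower bound concerns uniform error. It says nothing about mean error, finite training sets, or solvers with non-invertible steps. The targets are designed to be hard, and we do not suggest that natural data resemble them.

**Fewer outputs.** Our targets have $d+p$ outputs. We do not know whether, for $p\ge1$, the same speed-up occurs for maps from $\mathbb R^d$ to itself.

**The exact threshold.** For $d\ge8$, only integers $p$ with $d/2-1<p<(d+3)/2$ can be left open. There are two of them, and Proposition 1 covers those that are odd and at most $(d+1)/2$.

**Above the threshold.** The bound in Proposition 2 comes from exhaustive search. It would be interesting to know whether it can be made polynomial.

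## 7 Conclusion

For uniform approximation of PL maps from a $d$-cube to $\mathbb R^{d+p}$, with $d\ge8$, the worst-case benefit of one more augmented dimension has no computable bound until $p$ is about $d/2$. From then on it has one. Below this threshold, the cheapest flow can be forced to encode a solution of an arbitrary Diophantine equation.

## References

- J. Behrmann, W. Grathwohl, R. Chen, D. Duvenaud, J.-H. Jacobsen. Invertible residual networks. ICML, 2019.
- J. Brehmer, K. Cranmer. Flows for simultaneous manifold learning and density estimation. NeurIPS, 2020.
- J. Bryant. Approximating embeddings of polyhedra in codimension three. *Trans. AMS* 170, 1972.
- M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, U. Wagner. Extendability of continuous maps is undecidable. *Discrete Comput. Geom.* 51, 2014.
- M. Čadek, M. Krčál, L. Vokřínek. Algorithmic solvability of the lifting-extension problem. *Discrete Comput. Geom.* 57, 2017.
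- G. Chambers, F. Manin, S. Weinberger. Quantitative nullhomotopy and rational homotopy type. *GAFA* 28, 2018.
- R. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. NeurIPS, 2018.
- J. Cheng, Q. Li, T. Lin, Z. Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.
- E. Dupont, A. Doucet, Y. W. Teh. Augmented Neural ODEs. NeurIPS, 2019.
- M. Filakovský, U. Wagner, S. Zhechev. Embeddability of simplicial complexes is undecidable. SODA, 2020.
- P. Franek, M. Krčál. Robust satisfiability of systems of equations. *J. ACM* 62, 2015.
- M. Freedman, V. Krushkal. Geometric complexity of embeddings in $\mathbb R^d$. *GAFA* 24, 2014.
- A. Haefliger. Plongements différentiables de variétés dans variétés. *Comment. Math. Helv.* 36, 1961.
- G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873, 2023.
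- C. Kuehn, S.-V. Kuntz. Embedding capabilities of neural ODEs. arXiv:2308.01213, 2023.
- F. Manin, S. Weinberger. Algorithmic aspects of immersibility and embeddability. arXiv:1812.09413, 2018.
- Yu. Matiyasevich. Enumerable sets are Diophantine. *Dokl. Akad. Nauk SSSR* 191, 1970.
- A. Nabutovsky. Non-recursive functions, knots "with thick ropes", and self-clenching "thick" hyperspheres. *Comm. Pure Appl. Math.* 48, 1995.
- J. Ren, L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856, 2026.
- D. Repovš, A. Skopenkov. A deleted product criterion for approximability of maps by embeddings. *Topology Appl.* 87, 1998.
- A. Skopenkov. Extendability of simplicial maps is undecidable. *Discrete Comput. Geom.* 69, 2023.
- E. C. Zeeman. Unknotting combinatorial balls. *Ann. of Math.* 78, 1963.
- H. Zhang, X. Gao, J. Unterman, T. Arodz. Approximation capabilities of neural ODEs and invertible residual networks. ICML, 2020.

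## A Preliminaries

Constants $C$ may depend on $d$, $p$ and $P$, but not on $n$ or $\varepsilon$. Costs add when flows are concatenated. By Gronwall's lemma, a flow of cost $\Lambda$ satisfies
$$e^{-\Lambda}\|h-h'\|\le\|\phi(h)-\phi(h')\|\le e^{\Lambda}\|h-h'\|.\tag{3}$$

**Lemma 1.** *(a) If $\operatorname{Lip}u\le\frac12$, then $\mathrm{id}+u$ is a flow of cost at most $\log2$.*

*(b) For $\theta>0$, a flow of cost $\Lambda$ is a composition of at most $1+\Lambda/\log(1+\theta)$ maps $\mathrm{id}+u$ with $\operatorname{Lip}u\le\theta$.*

*Proof.* (a) The maps $\mathrm{id}+tu$, $0\le t\le1$, are the flow of $u\circ(\mathrm{id}+tu)^{-1}$. This field has Lipschitz constant at most $1/(2-t)$.

(b) Divide time into intervals of cost $\lambda\le\log(1+\theta)$. Integrating the ODE and using (3), the flow over each interval differs from the identity by a map with Lipschitz constant at most $e^\lambda-1$. ∎

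We also use the following result.

**Theorem** (Chambers, Manin and Weinberger, 2018). *For $K\ge1$, a null-homotopic $K$-Lipschitz map $S^m\to S^k$ has a null-homotopy with Lipschitz constant at most $C(m,k)K^2$.*

## B Construction of the targets

Fix $q$ as in the definition of under-augmented, and put
$$k=q-1,\qquad \ell=D-q.$$
Then $k\ge2$ is even and $2k+1\le\ell\le d$. Write states as $(z,y)\in\mathbb R^\ell\times\mathbb R^q$. The targets will depend only on $z$, the first $\ell$ coordinates of the input.

Let $S=\{y\in\mathbb R^q:|y|=1\}$, a $k$-sphere, and let $y_*=(0,\dots,0,1)$. For $m\in\mathbb Z$ define $\omega_m:S\to S$ as follows. In the first two coordinates, wrap each square $\max(|y_1|,|y_2|)=\rho$ around itself $m$ times at constant speed, starting from $(\rho,0)$. Leave the other coordinates unchanged. This map is rational PL and $C(1+|m|)$-Lipschitz. It has degree $m$ and fixes $y_*$.

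### B.1 The equations

Introduce one unknown $\xi_i$ for each monomial in $n,x_1,\dots,x_r$ of degree at most $\max(1,\deg P)$. Let $\xi_0$ stand for $1$ and $\xi_1$ for $n$. Impose the relations among monomials by equations $\xi_i\xi_{i'}-\xi_{i''}\xi_0=0$. Write $P=0$ as a sum of terms $\pm\xi_i\xi_0$, repeating terms to account for the coefficients.

This gives a finite system, independent of $n$, whose $j$-th equation has the form
$$\sum_{\tau\in T_j}\sigma_\tau\,\xi_{i(\tau)}\xi_{i'(\tau)}=0,\qquad\sigma_\tau=\pm1.\tag{4}$$
Its integer solutions with $\xi_0=1$ and $\xi_1=n$ correspond to the solutions of $P(n,x)=0$. The least value of $|\xi|$ among them lies between $H(n)$ and $H(n)^C$.

### B.2 The polyhedron

We build a compact polyhedron $X\subset\mathbb R^{2k+1}$ in three steps.

*Terms.* In coordinates $(s,w)\in\mathbb R^{k+1}\times\mathbb R^k$, the boundary of $\{1\le|s|\le3,\ |w|\le1\}$ is a copy of $S^k\times S^k$. Its two factor spheres $a$ and $b$ bound the $(k+1)$-discs
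$$\{|s|\le1,\ w=0\}\quad\text{and}\quad\{s=(s_1,0,\dots,0),\ 1\le s_1\le3,\ |w|\le1\}.$$
The discs meet the hypersurface only in their boundaries, and meet each other only in the point $a\cap b$. Take a separate translate of this figure for each term $\tau$, with spheres $a_\tau,b_\tau$.

*Equations.* For each $j$, join the hypersurfaces with $\tau\in T_j$ by tubes that avoid the discs. This gives their connected sum $M_j$. Choose orientations so that $a_\tau\cdot b_\tau=1$ in $M_j$. Remove the interior of a small ball, disjoint from all the $a_\tau$ and $b_\tau$, to get $M_j^\circ$.

The manifold $M_j^\circ$ deformation retracts onto a spine consisting of the sets $a_\tau\cup b_\tau$, joined by a tree through the points $a_\tau\cap b_\tau$. As for any connected sum of products of spheres, its boundary represents $\pm\sum_\tau[a_\tau,b_\tau]$ in $\pi_{2k-1}$ of the spine. Here brackets denote Whitehead products.

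The union of $M_j^\circ$ with its discs is contractible. By Alexander duality, the complement of all these disjoint unions is connected.

*Unknowns.* Assign the disc bounded by $a_\tau$ to $\xi_{i(\tau)}$, and the disc bounded by $b_\tau$ to $\xi_{i'(\tau)}$. For each unknown choose an arc whose interior passes perpendicularly through one interior point of each assigned disc, and which otherwise avoids everything built so far. Such arcs exist because the complement is connected. They can be taken simple and disjoint because $2k+1\ge5$.

Thicken each arc to a thin PL cylinder $[-1,1]^{k+1}\times[0,1]$ that meets each assigned disc in one slice $[-1,1]^{k+1}\times\{t\}$. The space of $(k+1)$-frames in the $2k$-dimensional normal space of the arc is connected, since $k\ge2$. We may therefore prescribe the orientation of every slice. Make it agree with that of the disc for $b_\tau$, and differ from it by $\sigma_\tau$ for $a_\tau$.

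Delete the interiors of the slices from the discs, and add the side $S\times[0,1]$ of each cylinder. The result is $X$. Let $S_i$ be the end $S\times\{0\}$ of the $i$-th cylinder. Each disc has become an annulus, so in $H_k(X;\mathbb Z)$ we have
$$[a_\tau]=\sigma_\tau[S_{i(\tau)}],\qquad[b_\tau]=[S_{i'(\tau)}].\tag{5}$$

Put $X_0=S_0\cup S_1\cup\bigcup_j\partial M_j^\circ$, and let $X_1$ be a thin closed collar of $X_0$ in $X$. Define $g_n:X_1\to S$ to be $\omega_1$ on each level of the collar of $S_0$, $\omega_n$ on each level of the collar of $S_1$, and the constant $y_*$ on the other collars.

**Lemma 2.** *If $H(n)<\infty$, then $g_n$ extends to a map $g:X\to S$ with Lipschitz constant at most $H(n)^C$.*

*Proof.* Let $\xi$ be a smallest solution of (4) with $\xi_0=1$ and $\xi_1=n$. On every level of the $i$-th cylinder put $g=\omega_{\xi_i}$.

Parametrize each adjoining annulus by $S\times[0,1]$, compatibly with the cylinder at one end, and with $y_*$ corresponding to $a_\tau\cap b_\tau$ at the other. Use $\omega_{\xi_i}$ on its levels too. Sending the trees to $y_*$, we have now defined $g$ on each spine.

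Remove from $M_j^\circ$ a boundary collar twice as wide as the one in $X_1$. Extend $g$ over what remains by a fixed PL retraction onto the spine. So far $g$ is $C|\xi|$-Lipschitz. By bilinearity of the Whitehead product, its class on the inner boundary of the collar is
$$\pm\sum_{\tau\in T_j}\sigma_\tau\xi_{i(\tau)}\xi_{i'(\tau)}\,[\mathrm{id}_S,\mathrm{id}_S]=0.$$
Fill the inner half of the collar with a $C|\xi|^2$-Lipschitz homotopy to the constant $y_*$, using the theorem in Appendix A. Put $g=y_*$ on the outer half. Since $X$ is a fixed polyhedron, the bounds on the pieces give a global Lipschitz bound $C|\xi|^2$. ∎

### B.3 The targets

Place $X$ in $(5,9)^\ell$, which is possible since $\ell\ge2k+1$. Fix the following data:

- a closed regular neighborhood $W\subset(5,9)^\ell$ of $X$, with a PL retraction $R:W\to X$;
- a PL function $\beta:\mathbb R^\ell\to[0,2]$, equal to $2$ on $X$ and to $0$ outside the interior of $W$;
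- a PL function $\lambda:X\to[0,1]$, equal to $1$ on $X_0$ and to $0$ outside $X_1$.

These objects, together with $X$ and its collars, do not depend on $n$ and can be chosen rational. Put $\chi=\min(\beta,1)$. Put $\mu=\min(\lambda\circ R,(\beta-1)_+)$ on $W$, and $\mu=0$ elsewhere. Where $\mu>0$ we have $\chi=1$ and $R(z)\in X_1$.

For $\rho\ge0$, let $[v]_\rho$ be the vector obtained by clipping every coordinate of $v$ to $[-\rho,\rho]$. Define
$$G_n=(\kappa,v_n),\qquad\kappa(z)=[z]_{9(1-\chi(z))},\qquad v_n(z)=[g_n(R(z))]_{\mu(z)},$$
with $v_n=0$ where $\mu=0$. Clipping is jointly PL and Lipschitz in $(v,\rho)$. Hence $G_n$ is a $Cn$-Lipschitz target, computable from $n$. Also $|v_n|=\mu$.

The *sheet* is $E=[-4,4]^\ell$. We regard $E$ and $X$ as subsets of $\mathbb R^\ell\times\{0\}\subset\mathbb R^D$. They are at distance at least $1$, and
$$G_n(z)=(z,0)\ \text{ on }E,\qquad\kappa=0\ \text{ on }X,\qquad G_n=(0,g_n)\ \text{ on }X_0.\tag{6}$$

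## C Proof of the upper bounds in Proposition 1

Both bounds come from the same flow.

**Lemma 3.** *Let $q'\in\{q,q+1\}$, $K\ge1$ and $0<\delta<\frac12$. Suppose $Y:\mathbb R^\ell\to\mathbb R^{q'}$ is $K$-Lipschitz and $|Y|=\max(\mu,\delta\chi)$. Then a flow on $\mathbb R^\ell\times\mathbb R^{q'}$ of cost at most $C\log(K/\delta)$ sends every $(z,y^0)$ with $|z|,|y^0|\le9$ to within $90\delta$ of $(\kappa(z),Y(z))$.*

*Proof.* Multiplying $y$ by $c>0$ is a flow of cost $|\log c|$. Multiply $y$ by $\delta^2/K$, run the field $(0,Y(z)/K)$ for unit time, and multiply $y$ by $K/\delta$. This costs $O(\log(K/\delta))$ and gives the state
$$(z,\ Y(z)/\delta+\delta y^0).$$

Next put $\rho(y)=9(1-|y|)_+$, and apply the isotopy
$$\Theta_t(z,y)=\big((1-t)z+t[z]_{\rho(y)},\ y\big),\qquad0\le t\le1-\delta.$$
The $i$-th coordinate of the first component depends only on $z_i$ and $y$. It increases in $z_i$ with slope at least $1-t$, and is $9$-Lipschitz in $y$. So $\Theta_t$ is a bijection whose inverse is $C/(1-t)$-Lipschitz. Since $\partial_t\Theta_t$ is $C$-Lipschitz, the field $\partial_t\Theta_t\circ\Theta_t^{-1}$ has cost at most $C\log(1/\delta)$. Finally, multiply $y$ by $\delta$.

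Because $\chi=1$ wherever $\mu>0$, we have $\rho(Y/\delta)=9(1-\chi)$ everywhere. The term $\delta y^0$ changes $\rho$ by at most $81\delta$. Stopping at $t=1-\delta$ changes the first component by at most $9\delta$. So the final first component is within $90\delta$ of $\kappa(z)$. The final second component is $Y(z)+\delta^2y^0$. ∎

Take $\delta=\varepsilon/100$.

*With $p+1$ dimensions.* Apply Lemma 3 to $Y=(v_n,\delta\chi)$, with $K=Cn$, and let $L$ delete the last coordinate. This proves (2).

*With $p$ dimensions.* We may assume $H(n)<\infty$. With $g$ from Lemma 2, put
$$Y=[g\circ R]_{\max(\mu,\delta\chi)}\ \text{ on }W,\qquad Y=0\ \text{ elsewhere}.$$
This map is $H(n)^C$-Lipschitz and has the required norm. Since $g\circ R=g_n\circ R$ wherever $\mu>0$, we have $|Y-v_n|\le\delta$. Lemma 3, with $L$ the identity, gives the upper bound in (1). ∎

## D Proof of the lower bound in Proposition 1

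Suppose an ANODE with $p$ augmented dimensions has cost $\Lambda$ and error at most $\frac1{10}$. Mollifying $f$ in the state does not increase the cost, and changes the flow arbitrarily little. We may also perturb $L:\mathbb R^D\to\mathbb R^D$ to be invertible. We can therefore assume that $\Psi=L\circ\phi$ is a diffeomorphism of $\mathbb R^D$ and that the error is less than $\frac18$.

The proof has three parts:

(a) The winding numbers around the sheet come from a cohomology class with square zero.

(b) They solve (4), with $\xi_0=1$ and $\xi_1=n$.

(c) They are at most $Ce^{2(D-1)\Lambda}$ in absolute value.

Together these give $H(n)\le Ce^{2(D-1)\Lambda}$, which is the claim. All cohomology has integer coefficients.

*Part (a).* For $r=1,3$ put
$$U_r=\Psi^{-1}\{(z,y):|z|<r\},\qquad V_r=U_r\cap E.$$
Each $U_r$ is open and contractible. By (6),
$$X\subset U_1\setminus E,\qquad U_3\cap\partial E=\emptyset,\qquad V_1\subset(-2,2)^\ell\subset V_3.$$
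Thus $V_r$ is a flat submanifold of $U_r$ without boundary, of codimension $k+1$, and closed as a subset of $U_r$. The exact sequence of the pair and the Thom isomorphism give, for $m\ge1$,
$$H^m(U_r\setminus E)\cong H^{m+1}(U_r,U_r\setminus E)\cong H^{m-k}(V_r).\tag{7}$$
These isomorphisms commute with restriction from $r=3$ to $r=1$.

Let $\alpha\in H^k(U_3\setminus E)$ correspond to $1\in H^0(V_3)$. Up to a fixed sign, its value on a $k$-cycle is the intersection number with $E$ of any chain in $U_3$ bounded by that cycle.

Under (7), the cup square $\alpha^2$ corresponds to a class in $H^k(V_3)$. Restriction to $V_1$ factors through the cube $(-2,2)^\ell$, so it kills this class. Hence
$$\alpha^2=0\quad\text{on }U_1\setminus E.\tag{8}$$

*Part (b).* The set $\Omega=\{|z|<1,\ |y|>\frac12\}$ misses $\Psi(E)$, on which $|y|<\frac18$. So $\Psi^{-1}(\Omega)\subset U_1\setminus E$.

Let $\Sigma=\Psi^{-1}(\{0\}\times S)$. Up to sign, $\langle\alpha,\Sigma\rangle$ is the intersection number of $\{0\}\times[-1,1]^q$ with $\Psi(E)$. This is the degree at $0$ of the first component of $\Psi|_E$. That component is within $\frac18$ of the identity, so the degree is $1$. Change the sign of $\alpha$ if necessary so that $\langle\alpha,\Sigma\rangle=1$, and define
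$$\xi_i=\langle\alpha,S_i\rangle.$$
On $X_0$, the straight-line homotopy from $\Psi$ to $(0,g_n)$ stays in $\Omega$. Hence $\xi_0=\deg\omega_1=1$ and $\xi_1=\deg\omega_n=n$.

The set $\Psi(\partial M_j^\circ)$ lies in the cube of radius $\frac18$ about $(0,y_*)$, which is a convex subset of $\Omega$. So the inclusion of $M_j^\circ$ in $U_1\setminus E$ extends to a continuous map of the closed manifold $M_j$. Pull $\alpha$ back by this map.

Since $k$ is even, the intersection form of $M_j$ in the basis $a_\tau,b_\tau$ is a sum of blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By (8) and (5),
$$0=\langle\alpha^2,M_j\rangle=2\sum_{\tau\in T_j}\langle\alpha,a_\tau\rangle\langle\alpha,b_\tau\rangle=2\sum_{\tau\in T_j}\sigma_\tau\xi_{i(\tau)}\xi_{i'(\tau)}.$$
Thus $\xi$ solves (4).

*Part (c).* We work with $\phi$, so that the norm of $L$ plays no role. The set $B=L^{-1}\{|z|<1\}=\phi(U_1)$ is convex and contains $\phi(S_i)$. Fix a point $o\in B$. Up to sign, $\xi_i$ is the intersection number of $\phi|_E$ with the cone from $o$ over $\phi|_{S_i}$.

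Subdivide $S_i$ and $E$ into at most $C\eta^{-k}$ and $C\eta^{-\ell}$ simplices, respectively, of Euclidean diameter at most $\eta=e^{-2\Lambda}/3$. Let $\bar\phi$ be affine on each simplex and equal to $\phi$ at the vertices. Put $\phi_t=(1-t)\phi+t\bar\phi$ for $0\le t\le1$. We check that the boundary of each chain avoids the other chain throughout this homotopy.

- By (3), $\|\phi_t-\phi\|\le e^{-\Lambda}/3$, while $\phi(S_i)$ and $\phi(E)$ are at least $e^{-\Lambda}$ apart. So $\phi_t(S_i)$ misses $\phi_t(E)$.
- The cone over $\phi_t(S_i)$ stays in $B$, by convexity. Each facet of $E$ is sent by $\phi$, and hence by $\phi_t$, into one half-space $L^{-1}\{\pm z_m>3\}$. So $\phi_t(\partial E)$ misses the cone.

The intersection number is therefore the same for $\bar\phi$. The two chains now consist of affine simplices of complementary dimensions $k+1$ and $\ell$. After a small generic translation of one chain, each pair of simplices contributes at most one intersection. Hence
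$$|\xi_i|\le C\eta^{-(k+\ell)}\le C'e^{2(D-1)\Lambda}.\qquad∎$$

## E Proof of Proposition 2

Assume $2p\ge d+3$, that is, $2D\ge3(d+1)$. For a PL map $G:Q\to\mathbb R^D$ put
$$\widetilde Q=\{(x,x')\in Q^2:x\ne x'\},\qquad\widetilde Q_G=\{(x,x')\in Q^2:G(x)\ne G(x')\}.$$
Let $\widetilde G:\widetilde Q_G\to S^{D-1}$ be the direction of $G(x)-G(x')$. *Equivariant* refers to exchanging $x$ and $x'$ and to the antipodal map of the sphere. We use the following published results.

1. (Repovš and Skopenkov, 1998.) If $2D\ge3(d+1)$, then $G$ is a uniform limit of embeddings if and only if there is an equivariant map $\widetilde Q\to S^{D-1}$ whose restriction to $\widetilde Q_G$ is equivariantly homotopic to $\widetilde G$.
2. (Čadek, Krčál and Vokřínek, 2017.) Let $A'\subset A$ and $Z$ be finite simplicial complexes with free simplicial involutions. If $Z$ is $c$-connected, $c\ge1$ and $\dim A\le2c$, it is decidable whether an equivariant simplicial map $A'\to Z$ has a continuous equivariant extension to $A$.
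3. (Bryant, 1972; Zeeman, 1963.) If $D-d\ge3$, every embedding $Q\to\mathbb R^D$ is a uniform limit of PL embeddings. By Zeeman's unknotting theorem, every such PL embedding extends to a homeomorphism of $\mathbb R^D\supset Q\times\{0\}$.
4. (Haefliger, 1961.) If $2D\ge3(d+1)$, every topological embedding $S^d\to\mathbb R^D$ is a uniform limit of smooth embeddings.

*Part (a): $G$ is $p$-approximable if and only if it is a uniform limit of embeddings.* An ANODE becomes an embedding after a small perturbation of $L$, which gives one direction.

For the converse, we first show that a limit of embeddings is a limit of smooth embeddings. If $p\ge d+1$, this is Whitney's general position theorem. Otherwise $2p\ge d+3\ge p+3$, so $p\ge3$. By result 3, it suffices to treat the restriction of a homeomorphism of $\mathbb R^D$. Restrict that homeomorphism to a smooth $d$-sphere containing $Q\times\{0\}$, and apply result 4.

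After a translation, a smooth embedding $\psi$ of $Q$ is isotopic to its derivative at $0$ through the maps $(\psi(tx)-\psi(0))/t$. The injective linear maps $\mathbb R^d\to\mathbb R^D$ form a connected set, since $D>d$. So $\psi$ is isotopic to $x\mapsto(x,0)$. By the isotopy extension theorem, $\psi(x)=\phi(x,0)$ for the flow $\phi$ of a smooth, compactly supported field.

*Part (b): the criterion in result 1 is decidable.* Cut each product of two simplices of the triangulation of $G$ along the equations $x_i=x_i'$ and $G_i(x)=G_i(x')$, and subdivide barycentrically. This gives a symmetric triangulation of $Q^2$ in which $\{x=x'\}$ and $\{G(x)=G(x')\}$ are full subcomplexes.

Let $A$ and $A'\subset A$ be the subcomplexes spanned by the vertices outside the first and the second set, respectively. They are equivariant deformation retracts of $\widetilde Q$ and $\widetilde Q_G$. By the homotopy extension property, the criterion holds exactly when $\widetilde G|_{A'}$ extends equivariantly over $A$.

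Send each vertex of $A'$ to $\pm e_i$, according to the index and sign of the first nonzero coordinate of $G(x)-G(x')$. No coordinate takes both signs on a simplex. So this defines an equivariant simplicial map to the boundary of the cross-polytope, and it is equivariantly homotopic to $\widetilde G$ along normalized straight lines. That boundary is $(D-2)$-connected, and $\dim A\le2d\le2(D-2)$ because $p\ge2$. Result 2 now applies.

*Part (c): the cost has a computable bound.* Let $G$ be $p$-approximable. Enumerate all rational affine readouts and all finite compositions of maps $\mathrm{id}+u$, where $u$ is rational PL with finitely many pieces and $\operatorname{Lip}u\le\frac12$. The uniform error of each such model can be computed exactly. Stop when it is less than $1/N$.

To see that this search ends, take a model with error at most $1/(2N)$ and factor its flow by Lemma 1(b), with $\theta=1/(4\sqrt D)$. Choose a rational cube containing a neighborhood of all the intermediate images of $Q$. Interpolate each $u$ on a fine standard triangulation of this cube, and extend by nearest-point projection onto the cube. The interpolants have Lipschitz constant at most $\sqrt D\,\theta=\frac14$, so their vertex values can be made rational while keeping the constant below $\frac12$. As the mesh and the rounding error tend to zero, the compositions converge to the flow uniformly on $Q\times\{0\}$. Rounding the readout then gives a model in our list with error less than $1/N$.

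If the model found has $J$ steps, then $\operatorname{cost}_p(G,1/N)\le J$ by Lemma 1(a). There are finitely many targets of size at most $s$. Select the $p$-approximable ones by parts (a) and (b), run the search on each, and let $F(s,N)$ be the largest $J$ obtained, or $0$ if there are none. ∎
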